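# How Fast Can Greedy Trees Recover a Regression Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy decision trees are boosting algorithms: weakly predictive splits add up to an accurate tree. When labels are noisy or real-valued, however, the general bounds for the splitting rules of CART and C4.5 decay only logarithmically in the size of the tree. Known polynomial rates need strong hypotheses such as sufficient impurity decrease, which fails even for a single ReLU on the unit square.

We prove a polynomial rate from a hypothesis that involves only the *ordering* of the regression function. If its level sets are weakly learnable with advantage $\gamma$, then $t$ best-first Gini or entropy splits recover it to $L^1$ error $3t^{-\gamma^2/160}$. The feature distribution and the values of the regression function are arbitrary, and the order $\gamma^2$ of the exponent is optimal. The rate survives label-dependent sampling and label flips, and it degrades gracefully under adversarial corruption. Under Massart noise bounded by $\delta$, where only the Bayes classifier is weakly learnable, the same algorithm has error at most $\delta+t^{-\gamma^2/48}$. For independent features, we obtain the rate $t^{-\Theta(1/d)}$ for all bounded monotone functions of $d$ relevant variables, and for all additive functions of bounded variation. Finally, we transfer these rates to trees grown from samples.

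## 1 Introduction

CART [6] and C4.5 [22] grow a tree by repeatedly choosing the split that most reduces an impurity. In most applications, the features do not determine the label. The object to be learned is then the regression function $\eta(x)=\mathrm E[Y\mid X=x]$, and a basic question is how many greedy splits it takes to approximate $\eta$.

Kearns & Mansour [16] studied this question for noiseless binary labels, assuming that the splits weakly learn the target with advantage $\gamma$. They showed that error $\epsilon$ is reached after $(1/\epsilon)^{O(1/\gamma^2\epsilon^2)}$ Gini splits or $(1/\epsilon)^{O(\log(1/\epsilon)/\gamma^2)}$ entropy splits. For a new square-root criterion, they obtained $(1/\epsilon)^{O(1/\gamma^2)}$. Their argument drives the impurity to zero, which is impossible with noisy labels.

The general bounds that allow noise are exponential in $1/\epsilon$. Blanc, Lange, Malik & Tan [2] need size $\exp(O(1/\gamma^2\epsilon^2))$ under adversarial corruption. Klusowski & Tian [17] prove squared error $O(1/\text{depth})$ for additive models. Polynomial rates are known under *sufficient impurity decrease* (SID), which requires every cell to have a split that removes a fixed fraction of the variance of $\eta$ [8, 21]. This leaves open whether weak learning alone gives a polynomial rate when the noise depends on the instance or the target is real-valued.

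We show that it does. The difficulty is that $\eta$ can have an arbitrary distribution within a leaf. Its variance may come from rare extreme values that no split isolates, so a greedy step may remove almost none of it. We therefore track the upper and lower tails of $\eta$ separately, around a center chosen anew in each leaf. A greedy split must divide at least one tail unevenly between the children, and we show that this pays for the growth of the tree. Our results are organized as follows.

- Section 3 defines the algorithm and the weak learning condition. It gives examples with arbitrary feature distributions and arbitrary monotone links.
- Section 4 proves the polynomial rate for general regression functions (Theorem 3), also under adversarial corruption (Corollary 4). Neither the order of the exponent nor the power in the condition can be improved (Proposition 5).
- Section 5 treats biased training data (Corollary 6) and Massart noise (Theorem 7). In the latter case, all but one of the level sets are unrestricted.
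- Section 6 obtains exponents of the optimal order $1/d$ for monotone and additive models with independent features (Theorem 8). Without independence, a logarithmic rate is unavoidable for additive models (Proposition 9).
- Section 7 gives finite-sample guarantees (Theorem 10).

## 2 Related Work

The closest works are the analyses in [16, 2, 17] and the SID-based rates in [8, 21]. Scornet, Biau & Vert [23] prove consistency of random forests for additive models. Syrgkanis & Zampetakis [25] obtain rates for binary features under submodularity or strong sparsity. Cattaneo, Chandak & Klusowski [7] extend the bound of [17] to oblique splits, with faster rates under further assumptions on the nodes. Blanc, Lange & Tan [3] give agnostic guarantees for monotone Boolean targets, with size exponential in $1/\epsilon^2$.

A complementary line of work handles noise by changing the algorithm. Merging nodes into a branching program [19] gives polynomial bounds for uniform label noise [15] and for monotone functions of a linear form [14]. Convex potential boosters can fail under uniform noise [18]. Under Massart noise [20], specially designed algorithms reach error $\delta+\epsilon$ for halfspaces [9] and by boosting [10]. We leave the standard splitting rules unchanged.

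We borrow several ideas. Measuring progress through a square root is due to Kearns & Mansour [16]. Counting the cells of an adaptive partition through powers of additive set functions goes back to Birman & Solomyak [1]. Section 5 uses the observation of Sharma & Deshpande [24] that common bias models, including that of Blum & Stangl [4], act on $\eta$ by an order-preserving linear fractional map. For class reweighting, see also Elkan [11] and Zimmermann [27].

## 3 Greedy Trees & Weak Learning

Let $(X,Y)\sim D$ take values in $\mathcal X\times[0,1]$, and let $\eta(x)=\mathrm E[Y\mid X=x]$. Let $\mathcal H$ be a class of measurable *splits* $h:\mathcal X\to\{0,1\}$ that contains the constants and is closed under $h\mapsto 1-h$. A *cell* is a finite intersection of sets $\{h=1\}$. For a cell $C$, define
$$
w(C)=\Pr(X\in C),\qquad q(C)=\mathrm E[\eta\mid C],\qquad \operatorname{dev}(C)=\mathrm E\big[\,|\eta-q(C)|\;\big|\;C\big],
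$$
$$
\operatorname{cov}(C,h)=\mathrm E\big[(\eta-q(C))\,h\;\big|\;C\big],\qquad c(C)=\sup_{h\in\mathcal H}|\operatorname{cov}(C,h)|.
$$
On null cells these quantities are set to zero. We omit the argument $C$ when it is clear. A split $h$ divides $C$ into the children $C_i=C\cap\{h=i\}$, and we write $\tau=\Pr(h=1\mid C)$.

### 3.1 Greedy Splits on a Regression Function

The impurity $G$ is either the Gini index $q(1-q)$ or the entropy $-q\ln q-(1-q)\ln(1-q)$. The *gain* of a split is
$$
\Delta(C,h)=w(C)\,G(q(C))-\sum_{i=0,1}w(C_i)\,G(q(C_i)).
$$
The Gini gain equals the reduction in squared error, so it is also the CART rule for regression. The entropy gain is the information gain.

As in [16], the tree grows *best-first*: each step applies the leaf–split pair of largest gain. A step is *$\xi$-greedy* if its gain is within $\xi$ of the supremum over all such pairs.

Throughout, $T$ is a tree grown by $t\ge1$ steps that are $\xi$-greedy for one of the two impurities, and
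$$
g=1/t+\xi .
$$
Thus $g=1/t$ for the exact algorithm. The predictor $\eta_T$ equals $q(C)$ on each leaf $C$. A *pruning* of $T$ is obtained by deleting all descendants of some nodes. Our upper bounds use only the following property of the algorithm.

**Proposition 1.** *The tree $T$ has a pruning $T'$ such that*

1. *every leaf $C$ of $T'$ satisfies $w(C)\,c(C)^2\le g$, and*
2. *at every internal node $C$ of $T'$, the chosen split $h$ satisfies $0<\tau<1$ and $|\operatorname{cov}(C,h)|\ge c(C)\sqrt{\tau(1-\tau)}$.*

The proofs for this section are in Appendix A.1.

### 3.2 Weak Learning of Level Sets

Let $0<\gamma\le1/2$. A set $F\subseteq\mathcal X$ is *$\gamma$-weakly learnable* if $\inf_{h\in\mathcal H}\Pr(h\ne\mathbb 1_F)\le 1/2-\gamma$ under every distribution on $\mathcal X$. This is the assumption of [16]. We apply it to the *level sets* $\{\eta>\theta\}$. It is enough to have the following local consequence.

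**Definition.** A cell $C$ is *$\gamma$-easy* if $c(C)\ge\gamma\operatorname{dev}(C)$, and *$\gamma$-hard* otherwise. Let $\operatorname{hard}_\gamma(D)$ be the supremum of $\sum_C w(C)\operatorname{dev}(C)$ over finite families of disjoint $\gamma$-hard cells.

**Proposition 2.** *If $\{\eta>q(C)\}$ is $\gamma$-weakly learnable, then $C$ is $\gamma$-easy. In particular, if all level sets of $\eta$ are $\gamma$-weakly learnable, then $\operatorname{hard}_\gamma(D)=0$.*

The hypothesis on level sets is preserved when $\eta$ is composed with any increasing map, and when the distribution of $X$ is changed arbitrarily.

**Example 1.** Let $\eta=\phi(\sum_j a_jh_j)$, where $h_j\in\mathcal H$, the $a_j$ are integers with $\sum_j|a_j|\le W$, and $\phi$ is any monotone link. This covers point-based risk scores with logistic, probit or unknown links. Every level set is $\frac1{4W}$-weakly learnable.

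**Example 2.** Let $\mathcal H$ consist of all halfspaces, and let $\eta(x)=\phi(\min_{j\le k}(\langle a_j,x\rangle+b_j))$ with $\phi$ nondecreasing. Every level set is an intersection of $k$ halfspaces and is $\frac1{4k}$-weakly learnable. The case $k=1$ is the monotone single-index model. No margin or continuity is needed.

**Example 3.** Let $X\in\mathbb R^p$ have independent coordinates, and let $\mathcal H$ consist of the axis-aligned splits, strict and non-strict. Suppose $\eta$ depends on $d$ coordinates and is *monotone*, meaning that it is nondecreasing in some of them and nonincreasing in the rest. Then every cell is $\frac1{4d}$-easy.

## 4 Recovering Arbitrary Regression Functions from Weakly Learnable Level Sets

### 4.1 A Polynomial Rate without Sufficient Impurity Decrease

Our main result holds for every distribution.

**Theorem 3.** *For every $D$, every $\mathcal H$ and every $0<\gamma\le1/2$,*
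$$
\mathrm E|\eta_T-\eta|\;\le\;3\,g^{\gamma^2/160}+2\operatorname{hard}_\gamma(D).
$$
*In particular, if the level sets of $\eta$ are $\gamma$-weakly learnable, then $t$ exact Gini or entropy splits give*
$$
\mathrm E|\eta_T-\eta|\le 3\,t^{-\gamma^2/160}.
$$

The proofs for this section are in Appendix A.2. The same bound holds for the squared error, since $|\eta_T-\eta|\le1$. For binary labels, the majority-labelled tree exceeds the Bayes error by at most twice the bound. The algorithm does not need to know $\gamma$.

**Remark.** SID with constant $\lambda$ requires $\sup_h\Delta(C,h)\ge\lambda\,w(C)\operatorname{Var}(\eta\mid C)$ for the Gini gain on every cell. It fails for $\eta(x)=(x_1+x_2-1)_+$ under the uniform distribution on $[0,1]^2$. On $C=[0,\frac12+r]^2$, the variance is of order $r^4$, whereas a split on $x_j$ removes at most $\operatorname{Var}(\mathrm E[\eta\mid X_j,C]\mid C)=O(r^5)$. Example 3 covers this function.

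Our analysis also contains the SID case. For Gini, the proofs of Proposition 1 and Theorem 3 remain valid if $c(C)$ is replaced by the larger quantity $(\sup_h\Delta(C,h)/2w(C))^{1/2}$. With that choice, SID makes every cell $(\sqrt\lambda/2)$-easy.

The second term in Theorem 3 absorbs arbitrary changes to the features and labels.

**Corollary 4.** *Suppose every cell is $\gamma$-easy under a distribution $D^*$ with regression function $\eta^*$. Let $T$ be grown on any $D$ within total variation distance $\rho$ of $D^*$. Then*
$$
\mathrm E_{D^*}|\eta_T-\eta^*|\le 3\,g^{\gamma^2/640}+17\rho/\gamma .
$$

At the corruption level $\rho=O(\gamma\epsilon)$ studied in [2], size $(1/\epsilon)^{O(1/\gamma^2)}$ therefore suffices for Gini and entropy, in place of $\exp(O(1/\gamma^2\epsilon^2))$. The uncorrupted labels may themselves be noisy or real-valued.

Theorem 3 is tight in two respects. Part (a) below is a form of the classical lower bound for boosting [12, 16], included for completeness.

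**Proposition 5.** *Consider arbitrary trees over $\mathcal H$ with $t$ splits and arbitrary leaf values.*

*(a) For $\gamma\le1/4$, there is an instance with $\gamma$-weakly learnable level sets on which every such tree has $L^1$ error at least $(4t)^{-7\gamma^2}/\big(8\sqrt{\log_2 4t}\big)$.*

*(b) For every $\kappa\in(0,1]$ and $t\ge2$, there is an instance with $c(C)\ge\frac12\operatorname{dev}(C)^{1+\kappa}$ on all cells, on which every such tree has $L^1$ error $\Omega_\kappa\big((\log t)^{-1/(2\kappa)}\big)$.*

### 4.2 Proof Sketch

Let $\sigma=\gamma^2/160$, and assign to each cell the potential
$$
\Phi(C)=w(C)^{1-\sigma}R(C),\qquad R(C)=\min_{\theta\in[0,1]}\Big(\sqrt{\mathrm E[(\eta-\theta)_+\mid C]}+\sqrt{\mathrm E[(\theta-\eta)_+\mid C]}\Big).\tag{1}
$$
The quantity $R^2$ is within a factor of two of $\operatorname{dev}$. Because the power of $w$ is below one, splitting a cell has a relative cost of order at most $\sigma\sqrt{\tau(1-\tau)}$.

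At an easy cell, Proposition 1 forces the split to divide one of the two tails in a proportion different from $\tau$. Concavity of the square root turns this into a relative saving of order $\gamma^2\sqrt{\tau(1-\tau)}$. The cost and the saving depend on $\tau$ in the same way, so the total potential does not increase, however unbalanced the split is.

At an easy leaf of $T'$, the error $w\operatorname{dev}$ is at most $O(g^\sigma)\Phi$. Summing over the leaves gives the theorem.

## 5 Recovery from Biased Data and Massart Label Noise

Let $Y\in\{0,1\}$, and suppose the tree is grown on a biased distribution $\tilde D$. An example with label $y$ is retained with probability $\beta_y\in(0,1]$. Its label is then flipped with probability $\nu_y$, where $\nu_0+\nu_1<1$. Put
$$
\beta(z)=\beta_1z+\beta_0(1-z),\qquad \Lambda=\beta_0\beta_1(1-\nu_0-\nu_1).
$$
By Bayes' rule, as in [24], the regression function of $\tilde D$ is $\tilde\eta=\phi(\eta)$ for the increasing linear fractional map
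$$
\phi(z)=\nu_0+(1-\nu_0-\nu_1)\frac{\beta_1z}{\beta(z)} .
$$
Hence $\tilde\eta$ and $\eta$ have the same level sets, and the bias leaves the exponent unchanged.

**Corollary 6.** *Suppose the level sets of $\eta$ are $\gamma$-weakly learnable. Let $T$ be grown on $\tilde D$, with leaf means $\tilde\eta_T$. Then*
$$
\mathrm E_D\big|\phi^{-1}(\tilde\eta_T)-\eta\big|\le 3\,g^{\gamma^2/160}/\Lambda .
$$

We next assume weak learnability of just one level set. Under Massart noise, the label equals $f(X)$ except with a probability $\delta(X)\le\delta<1/2$. The function $\delta(\cdot)$ is arbitrary, so the other level sets of $\eta$ need have no structure. Theorem 3 may then give no useful bound.

**Theorem 7.** *Let $D$ have Massart noise bounded by $\delta$, and let $\{f=1\}$ be $\gamma$-weakly learnable. Grow $T$ on $\tilde D$, and let $f_T=\mathbb 1\{\tilde\eta_T\ge\phi(1/2)\}$. Then*
$$
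\Pr_D\big(f_T(X)\ne Y\big)\le\delta+g^{\gamma^2/48}/\Lambda .
$$
*In particular, without bias, the majority-labelled tree has error at most $\delta+t^{-\gamma^2/48}$ after $t$ exact splits.*

The proofs are in Appendix A.3. Growing the tree requires no knowledge of $\delta$, $\gamma$ or the bias. The bias enters the classifier only through one threshold.

The benchmark $\delta$ is the one used in [9, 10]. It cannot be replaced by a smaller function of $\delta$, since it is the Bayes error under uniform noise. We do not claim convergence to the Bayes error for general Massart noise.

The proof measures a leaf's error in excess of $\delta$, which can be negative. A split may push one child below the benchmark while enlarging the excess of the other. We cap the potential by the signed excess, so that the first child pays for the second.

## 6 Recovering Monotone and Additive Models for Independent Features

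For monotone functions, Example 3 and Theorem 3 give an exponent of order $1/d^2$. A potential adapted to axis-aligned splits improves this to $1/d$. It also covers additive models that are not monotone.

**Theorem 8.** *Let $X\in\mathbb R^p$ have independent coordinates, let the splits be axis-aligned, and let $\eta$ depend on $d\ge1$ coordinates.*

*(a) If $\eta$ is monotone, then $\mathrm E(\eta_T-\eta)^2\le 3d\,g^{1/(4d+2)}$.*

*(b) If $\eta(x)=\sum_j\eta_j(x_j)$ and the total variations of the $\eta_j$ sum to at most $V$, where $V\ge1$, then $\mathrm E(\eta_T-\eta)^2\le 2V g^{1/(4d+2)}$.*

The order $1/d$ is optimal for any tree, as observed for additive models in [26]. To see this, take $\eta=\frac1d\sum_{j\le d}x_j$ under the uniform distribution on $[0,1]^d$. By the AM–GM inequality, a box of volume $w$ has variance at least $w^{2/d}/(12d)$. By convexity, $t+1$ leaves leave squared error at least $(t+1)^{-2/d}/(12d)$.

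The logarithmic bound of [17] concerns depth-limited trees and allows dependent features. The next result shows that, with dependent features, best-first growth does not give a polynomial rate either.

**Proposition 9.** *For every $t\ge2$, there is a distribution on $O(\log t)$ features such that $\eta$ depends on one feature and has total variation at most $1$, yet $t$ exact axis-aligned Gini splits leave $\mathrm E|\eta_T-\eta|=\Omega(1/\log t)$.*

In contrast, if $\eta$ is a *monotone* function of one feature, then its level sets are splits. Theorem 3 then gives error $3t^{-1/640}$ under any dependence. The proofs for this section are in Appendix A.4.

## 7 Recovering from Finite Samples

Let $\mathcal H$ have VC dimension $v\ge1$, with the usual measurability conditions. Run $t$ exact greedy steps on the empirical distribution of $n$ independent examples from $D$. Let $\hat\eta_T$ predict the empirical mean in each leaf.

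**Theorem 10.** *Suppose $n\ge v\,t^5\ln(2n)$. With probability at least $1-1/n$, every step is $(54/t)$-greedy for $D$, and $\mathrm E|\hat\eta_T-\eta_T|\le20/t$, where the expectation is over a fresh $X$.*

The proof is in Appendix A.5. All the preceding upper bounds thus apply with $g=55/t$. Put $N=n/(v\ln 2n)$ and, for $N\ge1$, take $t=\lfloor N^{1/5}\rfloor$. This gives the following rates.

| Assumption | Guarantee for the empirical tree |
|---|---|
| $\gamma$-weakly learnable level sets | $L^1$ error $O(N^{-\gamma^2/800})$ |
| Massart noise, $\gamma$-weakly learnable target | classification error $\delta+O(N^{-\gamma^2/240})$ |
| Monotone, independent features | squared error $O(d\,N^{-1/(20d+10)})$ |
| Additive, independent features | squared error $O(V N^{-1/(20d+10)})$ |

For axis-aligned splits $v=O(\log 2p)$, so the ambient dimension enters only logarithmically.

## 8 Impact Statement

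This work is theoretical and concerns splitting rules that are already widely used. Our guarantees apply to best-first growth with a budget on the number of splits. They do not cover a fixed depth limit or the gain-ratio variant of C4.5. The constants in the exponents are not optimized and are too conservative to guide practical choices of tree size. Real data can also be biased in ways that reorder individuals, which the sampling and flipping model of Section 5 does not capture.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 1.** If $q\in\{0,1\}$ or $\tau\in\{0,1\}$, both the gain and the covariance vanish. Otherwise, we claim that there is $K=K(C)\ge1$, independent of $h$, with
$$
2Kw\operatorname{cov}(C,h)^2\;\le\;\Delta(C,h)\;\le\;\frac{Kw\operatorname{cov}(C,h)^2}{\tau(1-\tau)}.\tag{2}
$$
For Gini, the upper bound is an equality with $K=1$, and the lower bound follows from $\tau(1-\tau)\le1/4$.

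For entropy, take $K=1/(q(1-q))$. Let $B$ be a bit with $\Pr(B=1\mid X)=\eta(X)$, and condition on $C$. Then $\Delta/w$ is the mutual information between $B$ and $h$. The upper bound is the inequality $\mathrm{KL}\le\chi^2$, applied to their joint law and the product of their marginals. For the lower bound, Pinsker's inequality gives
$$
\Delta/w\ge2\sum_{b=0,1}\Pr(B=b)\big(\Pr(h=1\mid B=b)-\tau\big)^2=\frac{2\operatorname{cov}(C,h)^2}{q(1-q)} .
$$

The $t$ gains sum to at most $\max G\le1$, so some step has gain at most $1/t$. Just before that step, every leaf has $\sup_h\Delta\le g$, and hence $wc^2\le g$ by (2). Every root-to-leaf path of $T$ therefore contains a node with $wc^2\le g$. Cut each path at the first such node to obtain $T'$.

An internal node of $T'$ has $wc^2>g\ge\xi$. Its split thus has gain at least $2Kwc^2-\xi\ge Kwc^2>0$. This implies $0<\tau<1$, and the upper bound in (2) gives the second property. ∎

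**Proof of Proposition 2.** Assume $\operatorname{dev}(C)>0$. Reweight the law of $X$ given $C$ by the density $|\eta-q|/\operatorname{dev}$. If $h$ has error $e$ for the set $\{\eta>q\}$ under this law, then
$$
2\operatorname{cov}(C,h)=\mathrm E[(\eta-q)(2h-1)\mid C]=(1-2e)\operatorname{dev}(C).
$$
The infimum of $e$ over $\mathcal H$ is at most $1/2-\gamma$, so $c\ge\gamma\operatorname{dev}$. ∎

**Verification of Examples 1 and 2.** We use the standard discriminator argument [13]. Trivial level sets are learned exactly by a constant. Every other level set has the form $\{\sum_ja_jh_j>b\}$, with $b$ a half-integer and integer weights of total absolute value at most $W$. In Example 2, $W=k$.

The function $\sum_ja_j(2h_j-1)+(\sum_ja_j-2b)$ is at least $1$ on this set and at most $-1$ off it. Since it takes both signs, its constant term has absolute value at most $W$. Its coefficients therefore have total absolute value at most $2W$. Under any distribution, averaging gives some $h\in\mathcal H$ for which $2h-1$ has correlation at least $1/(2W)$ with the $\pm1$ indicator of the set. This $h$ has error at most $1/2-1/(4W)$. ∎

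**Verification of Example 3.** We use the familiar identity between influence and correlation for monotone functions, which also underlies [3]. Conditioned on a cell $C$, the coordinates remain independent. Let $X,X'$ be independent draws from this conditional law. Let $X^{(j)}$ be $X$ with coordinate $j$ replaced by $X'_j$. Changing one coordinate at a time gives
$$
\operatorname{dev}(C)\le\mathrm E|\eta(X)-\eta(X')|\le\sum_j\mathrm E|\eta(X)-\eta(X^{(j)})|,
$$
and at most $d$ terms are nonzero. By monotonicity and the symmetry between $X_j$ and $X_j'$, the $j$-th term equals
$$
2\,\big|\mathrm E[(\eta(X)-q)\operatorname{sgn}(X_j-X_j')]\big| .
$$
For fixed $X_j'$, the sign is a difference of two splits. Each term is therefore at most $4c(C)$. ∎

### A.2 Proofs for Section 4

For $\tau\in(0,1)$ and $u\in[0,1]$, write
$$
s=\sqrt{\tau(1-\tau)},\qquad \psi_\sigma(\tau,u)=\tau^{1/2-\sigma}\sqrt u+(1-\tau)^{1/2-\sigma}\sqrt{1-u}.
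$$

**Lemma 11.** *For $0\le\sigma\le1/4$ and $\alpha>0$,*
$$
\psi_\sigma(\tau,u)\le1+4\sigma s-\frac{\alpha}{4(1+\alpha)}\Big(|u-\tau|-\frac{\alpha s}2\Big).
$$

*Proof.* Consider the unit vectors $x=(\sqrt u,\sqrt{1-u})$ and $y=(\sqrt\tau,\sqrt{1-\tau})$. Put $r=\|x-y\|$ and $z=(\tau^{1/2-\sigma},(1-\tau)^{1/2-\sigma})$. We have $\langle x,y\rangle=1-r^2/2$ and $\langle z-y,x-y\rangle\le\|z-y\|^2+r^2/4$. Therefore
$$
\psi_\sigma=\langle y,x\rangle+\langle z-y,y\rangle+\langle z-y,x-y\rangle\le1-\frac{r^2}4+\|z\|^2-\langle y,z\rangle .
$$
Since $z\ge y$ coordinatewise, $\langle y,z\rangle\ge1$. The quantity $\|z\|^2=\tau^{1-2\sigma}+(1-\tau)^{1-2\sigma}$ is convex in $\sigma$. It equals $1$ at $\sigma=0$ and $\sqrt{1+2s}\le1+s$ at $\sigma=1/4$. Hence
$$
\psi_\sigma\le1+4\sigma s-r^2/4 .
$$

It remains to bound $r$ from below. Write $x=(\cos\omega,\sin\omega)$ and $y=(\cos\omega',\sin\omega')$. Then $|\sin(\omega-\omega')|\le r$ and $\sin2\omega'=2s$, so
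$$
|u-\tau|=|\sin(\omega-\omega')|\,|\sin(\omega+\omega')|\le r(2s+r).
$$
Since $s\le1/2$, we have $2sr\le\alpha s^2+r^2/\alpha\le\alpha s/2+r^2/\alpha$. Thus $r^2\ge\frac{\alpha}{1+\alpha}\big(|u-\tau|-\alpha s/2\big)$, which proves the lemma. ∎

Recall $R$ and $\Phi$ from (1). For every constant $\theta$, the triangle inequality gives
$$
\operatorname{dev}(C)\le2\,\mathrm E\big[|\eta-\theta|\;\big|\;C\big].\tag{3}
$$
At $\theta=q(C)$, both expectations in (1) equal $\operatorname{dev}(C)/2$. These two facts give
$$
\tfrac12\operatorname{dev}(C)\le R(C)^2\le2\operatorname{dev}(C).\tag{4}
$$

**Lemma 12.** *Let $\sigma=\gamma^2/160$. If $0<\tau<1$ and $|\operatorname{cov}(C,h)|\ge\gamma s\operatorname{dev}(C)$, then $\Phi(C_0)+\Phi(C_1)\le\Phi(C)$.*

*Proof.* If $R=0$, then $\eta$ is almost surely constant on $C$ and all three potentials vanish. Otherwise, let $\theta$ attain the minimum in (1), and define
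$$
U_\pm=\mathrm E\big[(\pm(\eta-\theta))_+\mid C\big],\qquad u_\pm=\mathrm E\big[(\pm(\eta-\theta))_+\,h\mid C\big]\big/U_\pm\in[0,1].
$$
Set $u_\pm=\tau$ if $U_\pm=0$. Then $R=\sqrt{U_+}+\sqrt{U_-}$, and
$$
\operatorname{cov}(C,h)=\mathrm E[(\eta-\theta)(h-\tau)\mid C]=U_+(u_+-\tau)-U_-(u_--\tau).
$$
Using $U_\pm\le R\sqrt{U_\pm}$, the hypothesis and (4), we get
$$
\sum_\pm\sqrt{U_\pm}\,|u_\pm-\tau|\ge\frac{|\operatorname{cov}(C,h)|}{R}\ge\frac{\gamma sR}2 .\tag{5}
$$

Now bound $R(C_0)$ and $R(C_1)$ using the same center $\theta$. The two tail expectations are $U_\pm u_\pm/\tau$ on $C_1$, and $U_\pm(1-u_\pm)/(1-\tau)$ on $C_0$. Hence
$$
\Phi(C_0)+\Phi(C_1)\le w^{1-\sigma}\sum_\pm\sqrt{U_\pm}\;\psi_\sigma(\tau,u_\pm).
$$
Apply Lemma 11 with $\alpha=\gamma/2$, and then (5). The right side is at most
$$
w^{1-\sigma}R\left[1+s\left(4\sigma-\frac{\gamma^2}{32(1+\gamma/2)}\right)\right].
$$
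Since $\gamma\le1/2$, the fraction is at least $\gamma^2/40=4\sigma$. ∎

**Proof of Theorem 3.** Let $\sigma=\gamma^2/160$. Take $T'$ from Proposition 1, and cut each path at its first $\gamma$-hard node, if there is one. Call the resulting pruning $S$.

**Step 1: The leaves of $S$ have total potential at most one.** Each internal node of $S$ is $\gamma$-easy and is internal in $T'$. By Proposition 1, its split satisfies the hypothesis of Lemma 12. The leaf potentials therefore sum to at most $\Phi(\mathcal X)\le\sqrt{2\operatorname{dev}(\mathcal X)}\le1$.

**Step 2: The error of an easy leaf is a small multiple of its potential.** An easy leaf of $S$ is a leaf of $T'$, so $w\operatorname{dev}^2\le g/\gamma^2$. Since $\operatorname{dev}\le1$ and $2\sigma\le1/2$, inequality (4) gives
$$
w\operatorname{dev}\le w^{1-\sigma}\sqrt{\operatorname{dev}}\;\big(w\operatorname{dev}^2\big)^\sigma\le\sqrt2\,\gamma^{-2\sigma}g^\sigma\,\Phi .
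$$
Moreover, $\gamma^{-2\sigma}\le\exp(1/(160e))<1.01$. By Step 1, the easy leaves contribute at most $1.5\,g^\sigma$ to $\sum w\operatorname{dev}$. The hard leaves are disjoint, so they contribute at most $\operatorname{hard}_\gamma(D)$.

**Step 3: Passing from $S$ to $T$ costs a factor of two.** Each leaf of $T$ lies in a leaf $C$ of $S$. Apply (3) to it with $\theta=q(C)$ and sum. This gives $\mathrm E|\eta_T-\eta|\le2\sum_{C\text{ leaf of }S}w(C)\operatorname{dev}(C)$, which proves the first claim. The second follows from Proposition 2. ∎

**Proof of Corollary 4.** Stars denote quantities under $D^*$. Let $e(C)=|D-D^*|(C\times[0,1])$. This is a measure of total mass at most $2\rho$. For every cell,
$$
w\,|q-q^*|=\Big|\int_C(Y-q^*)\,d(D-D^*)\Big|\le e(C).
$$
Consequently, for every measurable $\chi:\mathcal X\to[-1,1]$,
$$
\Big|\int_C(Y-q)\chi\,dD-\int_C(Y-q^*)\chi\,dD^*\Big|\le2e(C).
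$$
Taking $\chi=2h-1$ gives $|wc-w^*c^*|\le e(C)$. Taking the supremum over all $\chi$ gives $|w\operatorname{dev}-w^*\operatorname{dev}^*|\le2e(C)$. Since $c^*\ge\gamma\operatorname{dev}^*$ and $\gamma\le1/2$,
$$
wc\ge\gamma w\operatorname{dev}-2e(C).
$$
A $(\gamma/2)$-hard cell thus has $w\operatorname{dev}\le4e(C)/\gamma$, so $\operatorname{hard}_{\gamma/2}(D)\le8\rho/\gamma$. Theorem 3 gives $\mathrm E_D|\eta_T-\eta|\le3g^{\gamma^2/640}+16\rho/\gamma$. Finally,
$$
\mathrm E_{D^*}|\eta_T-\eta^*|=\sup_\chi\mathrm E_{D^*}[(Y-\eta_T)\chi]\le\mathrm E_D|\eta_T-\eta|+2\rho,
$$
and $2\rho\le\rho/\gamma$. ∎

**Proof of Proposition 5.** In both parts, the splits are the coordinates, their complements and the constants. We may discard splits that have an empty child.

*(a)* Let $\mathcal X$ consist of the sequences in $\{0,1\}^{\mathbb N}$ whose running average tends to $1/2+\gamma$ or to $1/2-\gamma$. Let $f$ be the indicator of the first case. Under any distribution, the average error of the first $k$ coordinates as predictors of $f$ tends to $1/2-\gamma$, by dominated convergence. So $\{f=1\}$ is $\gamma$-weakly learnable.

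Let $Y$ be a uniform bit. Given $Y$, let the coordinates independently equal $Y$ with probability $1/2+\gamma$. Then $\eta=f$.

Put $j=\lceil\log_22t\rceil$, and extend every leaf of depth less than $2j$ to depth $2j$ using fresh coordinates. At depth $2j$, exactly $\binom{2j}j$ nodes have seen $j$ ones and $j$ zeros. Each of them carries mass $\frac12(\frac14-\gamma^2)^j$ of each label. At most $t$ of them are internal nodes of the original tree, and the prediction is constant on each of the others.

Since $\binom{2j}j\ge2^j\ge2t$ and $\binom{2j}j\ge4^j/(2\sqrt j)$, the error is at least $(1-4\gamma^2)^j/(8\sqrt j)$. To finish, use $2^j\le4t$ and $1-4\gamma^2\ge2^{-7\gamma^2}$ for $\gamma\le1/4$.

*(b)* Let $k=2\lceil\log_2(t+1)\rceil+2$, and let $X$ be uniform on $\{-1,1\}^k$. Set
$$
\eta(x)=\tfrac12+a\sum_{i\le k}x_i,\qquad a=\tfrac12k^{-1/2-1/(2\kappa)} .
$$
Since $ak\le1/2$, we have $\eta\in[0,1]$. A cell with a free coordinate has $c=a/2$ and $\operatorname{dev}\le a\sqrt k$, so $\operatorname{dev}^{1+\kappa}\le a=2c$. Every other cell has $\operatorname{dev}=0$.

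The leaves that fix at least $k/2$ coordinates have total mass at most $(t+1)2^{-k/2}\le1/2$. On any other leaf, $\eta$ is symmetric about its mean. By Khintchine's inequality $\mathrm E|\sum_{i\le j}x_i|\ge\sqrt{j/2}$, every constant has conditional error at least $a\sqrt k/2$ there. The total error is at least $a\sqrt k/4=k^{-1/(2\kappa)}/8$. ∎

### A.3 Proofs for Section 5

Let $\mu$ and $\tilde\mu$ be the laws of $X$ under $D$ and $\tilde D$. Then $d\tilde\mu=\beta(\eta)\,d\mu/Z$, where $Z=\mathrm E_D\,\beta(\eta)\le1$. Direct calculation gives $\phi(z)-\phi(\theta)=\Lambda(z-\theta)/(\beta(z)\beta(\theta))$. Hence, for every $\theta\in[0,1]$,
$$
(\eta-\theta)\,d\mu=\frac{Z\beta(\theta)}{\Lambda}\,\big(\tilde\eta-\phi(\theta)\big)\,d\tilde\mu .\tag{6}
$$
Integrating over a cell $C$ of positive mass, with $\theta=q(C)$, shows that $\tilde q(C)=\phi(q(C))$.

**Proof of Corollary 6.** On each leaf $C$, take absolute values in (6) with $\theta=q(C)$, and use $Z\beta(\theta)\le1$. Summing over the leaves gives
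$$
\mathrm E_D|\phi^{-1}(\tilde\eta_T)-\eta|\le\mathrm E_{\tilde D}|\tilde\eta_T-\tilde\eta|/\Lambda .
$$
The level sets of $\tilde\eta$ are those of $\eta$, so Theorem 3 applies to $\tilde D$. ∎

**Proof of Theorem 7.** In Steps 1–3, all quantities refer to $\tilde D$, and we drop the tildes. Thus $\eta\le\phi(\delta)$ where $f=0$, and $\eta\ge\phi(1-\delta)$ where $f=1$.

Put $\sigma=\gamma^2/48$ and $\lambda=(g/\gamma^2)^\sigma$. For a cell $C$, define
$$
A=q-\phi(\delta),\qquad B=\phi(1-\delta)-q,\qquad m=\min\{A,B\},
$$
$$
L(C)=w\min\{\beta(\delta)A,\;\beta(1-\delta)B\},\qquad \Gamma(C)=\min\big\{L(C),\;\lambda w^{1-\sigma}\sqrt{m_+}\big\}.
$$
The set functions $wA$ and $wB$ are additive. Therefore every split satisfies
$$
L(C_0)+L(C_1)\le L(C).\tag{7}
$$

**Step 1: If $m>0$, then $c\ge\gamma m$.** In this case $\{\eta>q\}=\{f=1\}$, and $|\eta-q|\ge m$ everywhere. Proposition 2 gives $c\ge\gamma\operatorname{dev}\ge\gamma m$.

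**Step 2: At every internal node of $T'$, we have $\Gamma(C_0)+\Gamma(C_1)\le\Gamma(C)$.** If $\Gamma(C)=L(C)$, this follows from $\Gamma\le L$ and (7).

Otherwise $0\le\Gamma(C)<L(C)$, so $m>0$. Assume $m=A$. The case $m=B$ is identical, with $\phi(1-\delta)-\eta$ in place of $\eta-\phi(\delta)$. We have $\Gamma(C)=\lambda w^{1-\sigma}\sqrt A$. Define
$$
u=\mathrm E\big[(\eta-\phi(\delta))\,h\mid C\big]/A,
$$
which may be any real number. Then
$$
A(C_1)=\frac{Au}{\tau},\qquad A(C_0)=\frac{A(1-u)}{1-\tau},\qquad \operatorname{cov}(C,h)=A(u-\tau).
$$
Proposition 1 and Step 1 give $|u-\tau|\ge\gamma s$. There are three cases.

- Suppose $0\le u\le1$. Then $\Gamma(C_0)+\Gamma(C_1)\le\Gamma(C)\,\psi_\sigma(\tau,u)$. Lemma 11 with $\alpha=\gamma$ gives
$$
\psi_\sigma(\tau,u)\le1+s\Big(4\sigma-\frac{\gamma^2}{8(1+\gamma)}\Big)\le1 .
$$
- Suppose $u<0$. Since $\beta(\delta)wA\ge\Gamma(C)$, we have $\Gamma(C_1)\le L(C_1)\le u\,\beta(\delta)wA\le u\,\Gamma(C)$. Also,
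$$
\Gamma(C_0)\le\Gamma(C)\,(1-\tau)^{1/2-\sigma}\sqrt{1-u}\le(1-u)\,\Gamma(C).
$$
Adding these two bounds proves the claim.
- Suppose $u>1$. Exchange the two children and use the previous case.

**Step 3: At every leaf of $T'$, we have $\Gamma=L$.** If $m\le0$, then $L\le0$ and the claim is immediate. If $m>0$, Proposition 1 and Step 1 give $wm^2\le g/\gamma^2$. Hence
$$
L\le wm\le w^{1-\sigma}\sqrt m\,(wm^2)^\sigma\le\lambda w^{1-\sigma}\sqrt m .
$$

**Combining the steps.** At the root $m\le1/2$, and $\gamma^{-2\sigma}\le\exp(1/(48e))<\sqrt2$. By (7) and Steps 2 and 3,
$$
\sum_{C\text{ leaf of }T}L(C)\le\sum_{C\text{ leaf of }T'}\Gamma(C)\le\Gamma(\mathcal X)\le\lambda/\sqrt2\le g^\sigma .
$$
Now let $w$ and $q$ refer to $D$ again. Since $\tilde q=\phi(q)$, the classifier $f_T$ assigns each leaf its majority label under $D$. Integrating (6) with $\theta=\delta$ and with $\theta=1-\delta$ gives
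$$
\Pr_D(f_T\ne Y)-\delta=\sum_{C\text{ leaf of }T}w\min\{q-\delta,\;1-\delta-q\}=\frac Z\Lambda\sum_{C\text{ leaf of }T}L(C)\le\frac{g^\sigma}\Lambda .\qquad∎
$$

### A.4 Proofs for Section 6

**Proof of Theorem 8.** Let the relevant coordinates be $1,\dots,d$, and set $V=1$ in case (a). We may assume $g\le1$. Put $\epsilon=g^{1/(4d+2)}$.

**Step 1: A cell with small $c$ has small variance.** In case (a), Example 3 gives
$$
\operatorname{Var}(\eta\mid C)=\mathrm E[(\eta-q)(\eta-\tfrac12)\mid C]\le\tfrac12\operatorname{dev}(C)\le2d\,c(C).
$$
In case (b), we use the argument of [17]. Each $\eta_j$ is a difference of two monotone functions whose variations sum to that of $\eta_j$. Up to a constant, a bounded monotone function is the integral of the indicators of its level sets, and these indicators are splits. Thus
$$
\operatorname{Var}(\eta\mid C)=\sum_j\operatorname{Cov}(\eta,\eta_j\mid C)\le V c(C).
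$$

**Step 2: Directional variations.** Each node is a box $C=I_1\times\dots\times I_p$. Let $J_k(C)$ be the total variation of $\eta$ along coordinate $k$ over $I_k$, averaged over the other coordinates conditioned on $C$. At the root $J_k\le V$, and $J_k$ vanishes for $k>d$.

Consider a split on coordinate $j$, and put $\tau_1=\tau$ and $\tau_0=1-\tau$. By independence, the other coordinates have the same law in $C$, $C_0$ and $C_1$. This gives
$$
J_j(C_0)+J_j(C_1)\le J_j(C),\qquad |\operatorname{cov}(C,h)|=\tau_0\tau_1\,|q(C_1)-q(C_0)|\le\tau_0\tau_1J_j(C).\tag{8}
$$
For $k\ne j$, the law of total expectation gives $\tau_0J_k(C_0)+\tau_1J_k(C_1)=J_k(C)$.

**Step 3: A potential for boxes.** Cut each path of $T'$ at its first node with $c\le\epsilon$, if there is one, and call the result $S$. Define
$$
M_k(C)=J_k(C)+\epsilon/2,\qquad\Psi(C)=w(C)^{1-1/(2d)}\prod_{k\le d}M_k(C)^{1/d}.
$$
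Let $C$ be an internal node of $S$, split on coordinate $j$, and let $\tau_*=\min\{\tau_0,\tau_1\}$. Proposition 1 and (8) give $\sqrt{\tau_*}\,J_j(C)>\epsilon$. In particular, $j\le d$. Moreover,
$$
\sum_i\sqrt{\tau_i}\,M_j(C_i)\le\Big(1-\frac{\tau_*}2\Big)J_j(C)+(1+\sqrt{\tau_*})\frac\epsilon2\le M_j(C).
$$
Hölder's inequality now yields
$$
\begin{aligned}
\sum_i\Psi(C_i)&=w^{1-1/(2d)}\sum_i\big(\sqrt{\tau_i}\,M_j(C_i)\big)^{1/d}\prod_{k\le d,\,k\ne j}\big(\tau_iM_k(C_i)\big)^{1/d}\\
&\le w^{1-1/(2d)}\Big(\sum_i\sqrt{\tau_i}\,M_j(C_i)\Big)^{1/d}\prod_{k\le d,\,k\ne j}\Big(\sum_i\tau_iM_k(C_i)\Big)^{1/d}\le\Psi(C).
\end{aligned}
$$
The values of $\Psi$ on the leaves of $S$ therefore sum to at most $V+\epsilon/2$.

**Step 4: Bounding the error.** A leaf of $S$ with $c>\epsilon$ is a leaf of $T'$, so $w\le g/\epsilon^2=\epsilon^{4d}$. Hence $w\le\epsilon^2w^{1-1/(2d)}\le2\epsilon\Psi$. Such leaves have total mass at most $3V\epsilon$, and each has variance at most $1/4$.

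By Step 1, every other leaf has variance at most $2d\epsilon$ in case (a), and at most $V\epsilon$ in case (b). Refining $S$ to $T$ cannot increase the squared error. Adding the two contributions proves both bounds. ∎

**Proof of Proposition 9.** Let $j=\lceil\log_{4/3}4t\rceil$, $k=48j$ and $a=k^{-1/2}\le1/4$. Let $X_0$ be uniform on $\{1,\dots,2k\}$, let $f=X_0\bmod2$, and set $\eta=f/(2k)$. The total variation of $\eta$ is below $1$. Given $X_0$, let the bits $X_1,\dots,X_j$ independently equal $f$ with probability $1/2+a$.

Consider a cell that fixes fewer than $j$ bits and does not restrict $X_0$. Suppose $\pi=\Pr(f=1\mid C)\in[1/4,3/4]$. We measure gains in units of $w\,\pi^2(1-\pi)^2/(2k)^2$.

For a nontrivial threshold on $X_0$, the probabilities of $\{h=1\}$ given $f=0$ and given $f=1$ differ by at most $1/k$. Also $\tau(1-\tau)\ge1/(8k)$. Its gain is therefore at most $8/k$ units. A fresh bit has gain at least $4(2a)^2=16/k$ units. So if the algorithm splits this cell, it uses a fresh bit.

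Reveal the bits of a random $X$ in the order in which $T$ queries them, until a leaf is reached or $\pi$ leaves $[1/4,3/4]$. Reveal any remaining bits in index order. The successive values of $\pi$ form a martingale started at $1/2$. Each increment has conditional variance at most $(a/2)^2/(3/16)=4a^2/3$, so the total variance is at most $1/36$. By the Kolmogorov–Doob inequality, $\pi$ stays in $[1/4,3/4]$ for all $j$ steps with probability at least $1/2$.

Each bit pattern for which this happens either lies inside a leaf of $T$ or is itself an internal node. Each pattern has mass at most $(3/4)^j\le1/(4t)$, and there are only $t$ internal nodes. So those lying inside leaves have total mass at least $1/4$. On each of them, any constant has conditional $L^1$ error at least $1/(8k)$. The total error is at least $1/(32k)=\Omega(1/\log t)$. ∎

### A.5 Proofs for Section 7

We use the following standard consequence of symmetrization and the bounded differences inequality (see [5]). Suppose a class of $[0,1]$-valued functions has at most $M$ distinct restrictions to any $n$ points. Then, with probability at least $1-1/(2n)$, all empirical means are within
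$$
2\sqrt{2\ln(2M)/n}+\sqrt{\ln(2n)/(2n)}
$$
of their expectations.

**Proof of Theorem 10.** The claim is trivial for $t\le2$, so let $t\ge3$. Every node, and every child of a candidate split, is an intersection of at most $t$ sets from $\mathcal H$. By Sauer's lemma, such cells have at most $(n+1)^{vt}$ restrictions to $n$ points.

Write $P(C)=\mathrm E[Y\mathbb 1_C]$, and use hats for empirical quantities. Apply the bound above to the classes $\{\mathbb 1_C\}$ and $\{Y\mathbb 1_C\}$. With probability at least $1-1/n$, all these cells satisfy
$$
|\hat w-w|\le\zeta,\qquad|\hat P-P|\le\zeta,\qquad\text{where }\ \zeta=5\sqrt{vt\ln(2n)/n}\le5/t^2\le1 .
$$

Put $Q=w-P$. The weighted Gini impurity is $PQ/(P+Q)$, which is $1$-Lipschitz in each argument. The weighted entropy is $w\ln w-P\ln P-Q\ln Q$. On $[0,1]$ we have $|x\ln x-y\ln y|\le\sqrt{|x-y|}$, by the Cauchy–Schwarz inequality and $\int_0^1(1+\ln z)^2\,dz=1$.

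In either case, each weighted impurity is estimated within $4\sqrt\zeta$, so each gain is estimated within $12\sqrt\zeta$. An empirically optimal step is therefore $\xi$-greedy for $D$ with $\xi=24\sqrt\zeta\le54/t$.

Finally, every leaf satisfies $\hat w\hat q=\hat P$ with $\hat q\in[0,1]$, including leaves that contain no sample point. Hence
$$
w\,|\hat q-q|=|w\hat q-P|\le|w-\hat w|+|\hat P-P|\le2\zeta .
$$
Summing over the $t+1$ leaves gives $\mathrm E|\hat\eta_T-\eta_T|\le2\zeta(t+1)\le20/t$. ∎
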